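# Spurious Local Minima of Deep Convolutional Neural Networks Provably Multiply with the Number of Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the distinct loss values, or *levels*, of the spurious local minima of deep ReLU convolutional networks. Consider $L$ convolutional layers with $T$ channels each and $M$ filter weights in total, followed by average pooling and fully connected layers. The training set has $N$ images of $P$ pixels. For an arbitrary dataset perturbed by noise, the number of spurious levels grows at least like $P^{(1-O(1/L+1/T))M}$. For every dataset it is $O(P^M)$, so the exponent is asymptotically sharp. Wide networks have at least $2^{cNP}$ spurious levels. The number of images may stay fixed: thirty colour images suffice for $3\times3$ filters and global pooling. On the same data, a fully connected network with fixed hidden widths has a bounded number of levels. The results cover squared loss and cross-entropy loss with soft targets.

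## 1 Introduction

A convolutional neural network (CNN) applies each filter at every position of its input. A basic question is how this affects spurious local minima, that is, local minima that are not global. The manuscript *Spurious Local Minima Provably Exist for Deep Convolutional Neural Networks* (Anonymous) states that two consecutive convolutional layers produce infinitely many of them. Its infinite family consists of rescalings of one parameter vector, so it has a single loss value. The manuscript conjectures that CNNs are more prone to spurious local minima than fully connected networks of equal size.

In this paper, we replace existence by a count of distinct loss values, which no symmetry of the network can inflate. For noisy data and a fixed architecture, we prove that the number $\mathcal N$ of spurious levels satisfies

$$c\,P^{(1-4/L-2(s+5)/T)M}\le \mathcal N\le C\,P^{M}$$

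with high probability, where $s$ is the dimension of an input patch. When the width may grow, $\mathcal N$ becomes exponential in the number of training pixels. This proves a counting version of the conjecture.

The idea is to let most channels select a set of patches, and let a few channels carry those patches to the output. There are three difficulties. First, a perturbation can connect the selecting channels to the output and destroy local minimality. We prevent this by keeping a carried signal alive only where all other neurons around it are strictly inactive. Second, a sharp exponent requires almost every weight to control its own split of the patches, although the weights are tied. We achieve this with a signal that moves across the image and reads a different position in each layer. Third, different selections must give different losses. We deduce this from the way the pooled features depend on single pixels.

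Section 2 fixes the model. Section 3 gives the construction and the main theorems, and Section 4 removes the noise from the targets. All proofs are in the appendix.

### 1.1 Related Work

For fully connected networks, Yun et al. (2019), He et al. (2020) and Christof & Kowalczyk (2024) obtain spurious local minima by making the network imitate an affine or constant model. Each such model supplies one level. We use the same principle, with a large family of affine models built on sums of patches. Liu (2022) observed that different groupings of the samples yield different minima, and used fully connected hidden layers to realize them in CNNs. Our construction splits the patches within an image, which is why the count grows while $N$ is fixed.

Auer et al. (1995) found exponentially many local minima for one neuron on specially designed data. For population losses of shallow networks, Zimmermann et al. (2026) give spurious minima at every width of at least three. Huang et al. (2026) give exponentially many components of minima for a designed target. Spurious minima are also known for one non-overlapping filter (Du et al. (2018)) and for linear CNNs (Kohn et al. (2021)). We know of no earlier count with an asymptotically sharp exponent for deep ReLU CNNs.

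Nguyen & Hein (2018) and Karhadkar et al. (2023) show that much of the landscape of a wide network is benign. Their arguments use rank $N$ conditions, which fail at our minima.

Our upper bound counts signs of polynomials, following Warren (1968) and Goldberg & Jerrum (1995). Myrisiotis (2027) combines masked preactivation polynomials with rescaling to remove biases from the exponent in the running time of exact training. We use these two devices to count levels.

## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$ and $\sigma(z)=\max(z,0)$. In $\mathbb R^N$, $\mathbf 1$ is the all-ones vector and $\mathbf e_i$ is the $i$th unit vector. The pixel grid is $\Omega=[H]^2$, with $P=H^2$. Filters are supported on $Q=\{-r,\dots,r\}^2$, with side $k=2r+1\ge3$.

### 2.2 Convolutional Neural Networks

An input is a map $x:\Omega\to\mathbb R^{T_0}$. Inputs and feature maps are padded with zeros. The patch of $x$ on $p+Q$ is $x[p]\in\mathbb R^s$, where $s=k^2T_0$. There are $L\ge5$ convolutional layers with $T$ channels:

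$$o^0=x,\qquad o^l(p)=\sigma\Big(\sum_{q\in Q}W^l_q\,o^{l-1}(p+q)+b^l\Big),\quad p\in\Omega .$$

They have $M=k^2T(T_0+(L-1)T)$ weights, not counting biases.

The grid is partitioned into $K$ nonempty windows, and each channel of $o^L$ is averaged over each window. Thus $K=1$ is global average pooling and $K=P$ is no pooling. A *head* follows. It has zero or more fully connected ReLU layers of width at least $d$, and an affine output layer with $d$ outputs. All weights and biases $\theta$ are trained, and the empirical risk is

$$R(\theta)=\frac1N\sum_{i=1}^N\ell(f_\theta(x_i),y_i).$$

The loss is either $\frac12\|o-y\|^2$ with $y\in\mathbb R^d$, or softmax cross-entropy with $d\ge2$ and $y$ in the open probability simplex. A *level* is the value of $R$ at a local minimum. It is *spurious* if it exceeds $\inf R$, and $\mathcal N$ denotes the number of spurious levels.

Let $E=\mathbb R^d$ for squared loss, and let $E$ be the sum-zero subspace for cross-entropy. In both cases $\ell(o,y)$ depends on $o$ only through its projection onto $E$. On $E$ it is analytic and coercive, with positive definite Hessian. Its minimizer $\hat y$ defines a bijection $y\mapsto\hat y$ from targets to $E$.

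For a subspace $V\subset\mathbb R^N$, let $\Lambda(V)$ be the least risk of an $N\times d$ output matrix whose columns lie in $V$. Projecting the rows onto $E$ keeps the columns in $V$, so this minimum is attained. Throughout, we put

$$G=K(s+1)+2,\qquad \kappa=2Lr+1 .$$

## 3 Spurious Local Minima

We first attach a local minimum to each selection of patches. We then produce many selections and show that their levels differ.

Let $\xi_i(p)$ be six times the first channel of $x_i(p)$. Call the inputs *generic* if the numbers $\xi_i(p)$ are irrational and pairwise distinct.

### 3.1 Construction of Local Minima

Reserve $s+2$ channels in each convolutional layer as *carriers*. A *selector* is a choice of filters and biases for the other channels of layers $1,\dots,L-1$, with zero weights on the carriers. It is *regular* if none of its preactivations vanishes on the training set.

Given a selector and a rational $\tau\in[1,2)$, call $(i,p)\in[N]\times\Omega$ *selected* if:

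- (a) $\xi_i(p)<\tau$;
- (b) $\xi_i(p')>2$ at every other position $p'\in(p+Q)\cap\Omega$;
- (c) on input $x_i$, all selector neurons located in $(p+Q)\cap\Omega$ output zero.

For $A\subset[N]\times\Omega$, sum $(1,x_i[p])$ over the positions $p$ in one pooling window with $(i,p)\in A$. Stack the $K$ sums into $\phi_i\in\mathbb R^{K(s+1)}$. Let $V_A$ be spanned by $\mathbf 1$ and the columns of the matrix with rows $\phi_i$. Then $\dim V_A<G$.

**Lemma 1.** *Let the inputs be generic, and let $A$ be the set selected by a regular selector and some $\tau$. Then $R$ has a local minimum of value $\Lambda(V_A)$ at which no ReLU preactivation vanishes.*

The selector need not satisfy any optimality condition. This freedom is what makes a count possible.

### 3.2 Construction of Spurious Local Minima

**Assumption 1.** The inputs and targets have a joint density. The $NP$ first-channel pixels are independent, and each has density at least $\rho>0$ on $[0,1]$.

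For cross-entropy, densities refer to Lebesgue measure on the simplex. The pixels need not be identically distributed. Any dataset with pixels in $[0,1]$ satisfies the assumption after we add independent Gaussian noise to its pixels and independent noise with a density to its targets. The noise may be arbitrarily small, and $\rho$ depends only on the variance of the pixel noise.

#### 3.2.1 Data Split

Fix an integer $n$ with $1\le n\le T-s-5$. Put

$$a_j=3+\frac{j}{n+1},\qquad \omega=(r,0),\qquad u_l=(L-l)\omega,\qquad v_l=(0,(-1)^lr).$$

A *type* is a tuple $\alpha=(l,g,j,q)$ with $2\le l\le L-3$, $g,j\in[n]$ and $q\in Q$. It names one filter weight. The number of types is

$$D=(L-4)k^2n^2 .$$

The *block* at $p$ is $p+\{-Lr,\dots,Lr\}^2$. A pair $(i,p)$ is a *site of type $\alpha$* if this block lies in $\Omega$,

$$\begin{aligned}
&\xi_i(p)\in(0,1), &&\xi_i(p+u_1)\in(5,6),\\
&\xi_i(p+u_l)\in(a_g,a_{g+1}), &&\xi_i(p+u_l-2v_l+q)\in(a_j,a_{j+1}),
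\end{aligned}$$

and $\xi_i\in(2,3)$ on the rest of the block. The last displayed value is the *key* of the site.

A pair $(i,p)$ is a *spot of kind* $b\in\{0,1\}$ if its block lies in $\Omega$, $\xi_i(p)\in(b,b+1)$, and $\xi_i\in(2,3)$ on the rest of the block. Spots are needed only for Section 4.

The next lemma splits the sites of all $D$ types independently.

**Lemma 2.** *Let the inputs be generic. For each type $\alpha=(l,g,j,q)$, choose a rational $\zeta_\alpha\in(a_j,a_{j+1})$. There is a regular selector for which every spot satisfies (c) and, for every $\tau$, a site of type $\alpha$ with key $z$ is selected exactly when $(-1)^j(z-\zeta_\alpha)<0$.*

Suppose $N\ge G$, and divide the images into $G$ groups of size at least $N/(2G)$. Cut the key interval of each type into $m+2$ equal parts, and call the $m$ inner parts its *bins*. A bin is *rich* if every group contains a site of that type with key in the bin. A type is *poor* if fewer than $m/2$ of its bins are rich.

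**Lemma 3.** *Let $c_0=(\rho/6)^{\kappa^2}/(384\kappa^2)$. Suppose Assumption 1 holds and*

$$H\ge\kappa,\qquad N\ge G,\qquad mn^2\le \frac{c_0NP}{G\log G}. \tag{1}$$

*Then any $J$ prescribed types are all poor with probability at most $16^{-mJ}$.*

#### 3.2.2 Separation of Levels

**Lemma 4.** *For almost all inputs and targets, any two selected sets $A,A'$ that differ in at least $G$ images satisfy $\Lambda(V_A)\ne\Lambda(V_{A'})$.*

### 3.3 Main Results and Discussion

The four lemmas yield the lower bound.

**Theorem 1.** *Suppose Assumption 1 holds. Let $m,n$ be positive integers satisfying (1) and $n\le T-s-5$, and put $D=(L-4)k^2n^2$. Then:*

1. *$\mathcal N\ge(m/2)^D$ with probability at least $1-D\,16^{-m}$;*
2. *$\mathcal N\ge2^{D/2}-1$ with probability at least $1-2^{-D}$.*

The upper bound holds for all data and includes non-differentiable minima.

**Theorem 2.** *For every dataset, the following hold.*

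1. *The CNN has at most $CP^M$ levels, where $C$ depends only on $N$, $K$, $k$ and the number and widths of the layers.*
2. *For squared loss and a head without hidden layers, it has at most $C'(NP)^M$ levels, where $C'$ is also independent of $N$.*
3. *The number of levels of a fully connected ReLU network is bounded in terms of $N$, $d$ and its hidden widths, independently of the input dimension.*

Now take $n=T-s-5$ and the largest admissible $m$, or take $m=1$ and the largest admissible $n$. Since $M\le Lk^2T^2$, we obtain the following.

**Corollary 1.** *Fix $k,T_0,L,K,\rho$, the widths of the head, and $N\ge G$. Under Assumption 1, there are constants $c,C>0$ such that the following hold with probability tending to one as $P\to\infty$.*

1. *For fixed $T\ge s+6$, with constants depending on $T$,*
$$cP^{D}\le\mathcal N\le CP^M,\qquad D=(L-4)k^2(T-s-5)^2\ge\Big(1-\frac4L-\frac{2(s+5)}T\Big)M .$$
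2. *If $T\ge\sqrt{NP}+s+5$, then $\mathcal N\ge2^{cNP}$.*

*For squared loss and a head without hidden layers, part 1 also holds with $NP$ in place of $P$ as $NP\to\infty$, subject to $H\ge\kappa$ and $N\ge G$. This includes networks without pooling, with $P$ fixed and $N\to\infty$.*

**Remark 1.** Fix any hidden widths for a fully connected network. They may be large enough to give it more parameters than the CNN in part 1 of Corollary 1. On the same images its number of levels stays bounded, while that of the CNN grows at least like $P^D$. This is the sense in which we prove the conjecture of Anonymous.

**Remark 2.** The hypotheses of Anonymous, namely distinct features and positive risk, do not by themselves imply spuriousness. Take four images that differ only in two pixels $\alpha,\beta\in\{1,2\}$, too far apart to share a receptive field. Use targets $(-1)^{\alpha+\beta}$, squared loss and an affine head. Every output has the form $f_1(\alpha)+f_2(\beta)$ and is orthogonal to the targets. Hence copying the input and using a zero head is globally optimal, with distinct features and risk $1/2$.

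Requiring distinct *patches* repairs that existence statement. A single convolutional layer then suffices, which settles the relaxation that Anonymous leaves to future work. The proof follows their plan of moving to an equal-risk point and descending from there.

**Proposition 1.** *Let $\ell$ be any differentiable loss. Let a network consist of a feature map $o(x;\vartheta):\Omega\to\mathbb R^T$, continuous in $\vartheta$, and a fully connected affine output layer. Consider a local minimum at which some gradient $\gamma_i=\nabla_o\ell(f(x_i),y_i)$ is nonzero. Suppose the patches $o(x_i;\vartheta)[p]$ are pairwise distinct for some $p$. Insert one ReLU convolutional layer with $T+1$ channels before the output layer. The resulting network has a spurious local minimum with the same $\vartheta$ and the same training outputs.*

## 4 An Example with Noise-Free Targets

With global average pooling, the targets need no perturbation. The following theorem therefore covers classification with squared loss or label-smoothed cross-entropy.

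**Theorem 3.** *Let $K=1$ and $N\ge s+d+2$. Fix any targets that are not all equal. Suppose the inputs have a joint density and satisfy the pixel condition of Assumption 1. Then Theorem 1 holds with each failure probability increased by $2Ne^{-c_0P}$. In particular, parts 1 and 2 of Corollary 1 hold.*

## 5 Conclusion

For deep CNNs on noisy data, the number of spurious levels grows polynomially with the number of pixels. The exponent is asymptotic to the number of filter weights as depth and width grow. Wide networks have exponentially many spurious levels even on a fixed number of images.

Several limitations remain. The two exponents differ at finite depth and width, and $c_0$ is very small. The counts do not cover one-hot cross-entropy or pooling between convolutional layers. Our minima are not strict and have many inactive neurons, and we make no claim about how often training reaches them.

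## References

Anonymous. Spurious local minima provably exist for deep convolutional neural networks. Manuscript under double-blind review.

P. Auer, M. Herbster, and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

C. Christof and J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. *Constructive Approximation*, 60:197–224, 2024.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

S. Du, J. Lee, Y. Tian, B. Póczos, and A. Singh. Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious local minima. *ICML*, 2018.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

F. He, B. Wang, and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *ICLR*, 2020.

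L. Huang, L. Pang, T. Wang, and J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.

K. Karhadkar, M. Murray, H. Tseran, and G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.

K. Kohn, T. Merkh, G. Montúfar, and M. Trager. Geometry of linear convolutional networks. arXiv:2108.01538, 2021.

B. Liu. Spurious local minima are common for deep neural networks with piecewise linear activations. *IEEE Transactions on Neural Networks and Learning Systems*, 2022.

D. Myrisiotis. The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320, 2027.

Q. Nguyen and M. Hein. Optimization landscape and expressivity of deep CNNs. *ICML*, 2018.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133:167–178, 1968.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9:1051–1094, 1996.

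C. Yun, S. Sra, and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

J. P. Zimmermann, A. Balakin, M. Grillo, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Missing Proofs

We omit the image index when only one image is involved.

### A.1 Proof of Lemma 1

**Parameters.** Give the non-carrier channels of layer $L$ zero filters and bias $-1$. Choose rationals $2=\tau_1>\dots>\tau_L=\tau$, and put $\chi(p)=(0,1,x[p])\in\mathbb R^{s+2}$.

Let $C^l(p)$ be the vector of carrier outputs at position $p$ of layer $l$. For $l<L$, let $U^l(p)$ be the sum of all outputs of layer $l$ on $p+Q$, except those of the carriers at $p$. Define

$$\begin{aligned}
C^1(p)&=\sigma\big(2-\xi(p)+\eta\chi(p)\big),\\
C^l(p)&=\sigma\big(C^{l-1}(p)-(\tau_{l-1}-\tau_l)-B\,U^{l-1}(p)\big),\qquad 2\le l\le L.
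\end{aligned}$$

Here scalars are added to every coordinate. The preactivations are convolutions with shared filters and biases.

Choose $\gamma>0$ smaller than every positive selector output and every $|\xi_i(p)-\tau_l|/2$. Choose $\eta>0$ with $\eta\|\chi(p)\|_\infty<\gamma$ on the training set. Finally, choose $B$ with $B\gamma>\gamma+\max_{i,p}|2-\xi_i(p)|$.

**Activation pattern.** We claim that if

$$\xi(p)<\tau_l\quad\text{and}\quad U^1(p)=\dots=U^{l-1}(p)=0, \tag{2}$$

then $C^l(p)=\tau_l-\xi(p)+\eta\chi(p)$, with all entries above $\gamma$. We also claim that otherwise all carrier preactivations at $p$ in layer $l$ are negative.

For $l=1$ this follows from the choice of $\eta$. The induction step has three cases.

- If (2) fails for $l-1$, then $C^{l-1}(p)=0$ and the preactivations are negative.
- If (2) holds for $l-1$ and $U^{l-1}(p)>0$, then $U^{l-1}(p)\ge\gamma$. The choice of $B$ makes the preactivations negative.
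- Otherwise the preactivations equal $\tau_l-\xi(p)+\eta\chi(p)$. Each has the sign of $\tau_l-\xi(p)$ and modulus above $\gamma$.

In particular, first-layer carriers are active exactly where $\xi<2$, and later carriers are active only there. So (2) for $l=L$ is equivalent to (a)–(c). The last-layer carriers are therefore active exactly on $A$.

Subtract the first pooled carrier from the others. This recovers $\phi_i$, up to a fixed positive factor for each window. Hence an affine map of the pooled features attains risk $\Lambda(V_A)$.

Let the head realize this map with all hidden neurons strictly active. To do so, pass its $d$ values through $d$ neurons per layer with a large offset, which the output layer removes. Give the other head neurons zero weights and bias $1$. This defines $\theta$, and no ReLU preactivation vanishes at $\theta$.

**Local minimality.** Every $\theta'$ near $\theta$ has the same activation pattern. Let $(i,p)\in A$. In each layer $l\ge2$, the only nonzero inputs to the carriers at $p$ are the previous carriers at $p$. By weight sharing, $C^L(p)$ is an affine function of $x_i[p]$, and this function is the same for all $(i,p)\in A$.

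All other outputs of layer $L$ vanish, and the head acts as one affine map on all samples. Thus the output columns lie in $V_A$, and $R(\theta')\ge\Lambda(V_A)=R(\theta)$. ∎

### A.2 Proof of Lemma 2

**Choice of weights.** For real numbers $w^l_{gjq}$ indexed by the types, put

$$F_{lgq}(z)=1+\sum_{j=1}^n\Big(\sum_{g'\le g}w^l_{g'jq}\Big)\sigma(z-a_j).$$

The inner sums can be prescribed independently. Choose them successively in $j$ so that $F_{lgq}(\zeta_{(l,g,j,q)})=0$. The function equals $1$ at $a_1$ and is affine on each $[a_j,a_{j+1}]$. Its values at the $a_j$ are therefore nonzero and alternate in sign. Consequently,

$$\operatorname{sign}F_{lgq}(z)=(-1)^j\operatorname{sign}\big(z-\zeta_{(l,g,j,q)}\big),\qquad z\in(a_j,a_{j+1}). \tag{3}$$

**The selector.** We use at most $n+3$ channels per layer. Unused channels have zero filters and bias $-1$. Let $\varepsilon,\delta\ge0$. The first layer computes, with $g\in[n]$,

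$$t^1=\sigma(\xi-3),\quad \beta=\sigma(\xi-4),\quad \beta'=\sigma(\xi-5),\quad h^1_g(p)=\sigma(\xi(p+v_1)-a_g).$$

For $2\le l\le L-3$, define

$$\begin{aligned}
t^l(p)&=\sigma(t^{l-1}(p)-\delta),\qquad S^l(p)=\sigma(S^{l-1}(p)-\delta),\\
h^l_g(p)&=\sigma\Big(t^{l-1}(p+v_l)+3-a_g+\varepsilon\sum_{j,q}w^l_{gjq}\,h^{l-1}_j(p+q)\Big).
\end{aligned}$$

Here $S^1(p)$ abbreviates $\sum_gh^1_g(p-v_1)$ and needs no channel. Also abbreviate

$$\Delta^l(p)=\sum_gh^l_g(p-v_l)-S^l(p).$$

The moving signal occupies one channel:

$$\begin{aligned}
\mu^2(p)&=\sigma\big((L-2)(\beta-\beta')(p+\omega)-1\big),\\
\mu^{l+1}(p)&=\sigma\big(\mu^l(p+\omega)-1+\Delta^l(p+\omega)\big),\qquad 2\le l\le L-3,\\
\mu^{L-1}(p)&=\sigma\big(\mu^{L-2}(p+\omega)-1+\varepsilon\big).
\end{aligned}$$

The offsets $\pm v_l$, $\omega$ and $\omega-v_l$ lie in $Q$, so these formulas define a selector.

**Behaviour at a site.** Translate a site of type $(l,g,j,q)$ with key $z$ to the origin. In each layer $l'$, consider the neurons at positions $p$ with $\|p\|_\infty\le(L-l')r$. They depend only on the block, and they include all neurons in condition (c).

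At $\varepsilon=\delta=0$, these neurons satisfy

$$h^{l'}_{g'}(p)=\sigma(\xi(p+v_{l'})-a_{g'}),\qquad S^{l'}(p)=\sum_{g'}\sigma(\xi(p)-a_{g'}).$$

Thus the $\Delta$ terms vanish. On the block, $\beta-\beta'$ equals $1$ at $u_1$ and $0$ elsewhere. So the preactivation of $\mu^{l'}$ is $L-1-l'$ at $u_{l'}$ and $-1$ elsewhere.

Keep $\delta=0$ and let $\varepsilon>0$ be small. The preactivations of the $h$ neurons were nonzero, so they keep their signs. Using $v_{l'-1}=-v_{l'}$, we get

$$\Delta^{l'}(u_{l'})=\varepsilon\sum_{g':\,a_{g'}<\xi(u_{l'})}\ \sum_{j',q'}w^{l'}_{g'j'q'}\,\sigma\big(\xi(u_{l'}-2v_{l'}+q')-a_{j'}\big)+O(\varepsilon^2).$$

For $l'\ne l$, the outer sum is empty because $\xi(u_{l'})<3$. For $l'=l$, it runs over $g'\le g$. The set $u_l-2v_l+Q$ misses the first coordinate axis, so the key is its only pixel above $3$. Hence only $q'=q$ contributes.

The neurons $\mu^{l'}(u_{l'})$ with $l'\le L-2$ stay active. The preactivation of $\mu^{L-1}$ at $u_{L-1}=\omega\in Q$ is therefore

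$$\varepsilon+\sum_{l'=2}^{L-3}\Delta^{l'}(u_{l'})=\varepsilon F_{lgq}(z)+O(\varepsilon^2). \tag{4}$$

The key is irrational, so $F_{lgq}(z)\ne0$ by (3).

Now consider the other selector neurons located in $Q$. The other $\mu$ neurons have preactivation $-1+O(\varepsilon)$. Every pixel of the block above $3$ has first coordinate at least $2r$. Hence the $t^1,\beta,\beta'$ and $h$ neurons in $Q$ have negative preactivations. The remaining $t$ and $S$ neurons in $Q$ receive zero input and have preactivation $-\delta$.

At a spot the same statements hold, except that every $\mu$ neuron in $Q$ has preactivation $-1+O(\varepsilon)$.

**Choice of constants.** There are finitely many sites and spots. Fix $\varepsilon>0$ so small that the negative preactivations above stay negative and (4) has the sign of $F_{lgq}(z)$ at every site. Next fix $\delta>0$ small enough to preserve these strict signs. Now every preactivation relevant to (c) at a site or spot is nonzero.

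Finally, perturb the biases slightly, layer by layer, to remove all zero preactivations on the training set while preserving the nonzero signs. The selector is now regular, and spots satisfy (c). Sites satisfy (a) and (b), and they satisfy (c) exactly when $F_{lgq}(z)<0$. Equation (3) completes the proof. ∎

### A.3 Proof of Lemma 3

Each image contains $\lfloor H/\kappa\rfloor^2\ge P/(4\kappa^2)$ disjoint blocks. Each group therefore contains at least $NP/(8G\kappa^2)$ of them, and their first-channel pixels are independent.

Say that a block *hits* a bin if its centre is a site of the corresponding type with key in that bin. This has probability at least

$$\frac{(\rho/6)^{\kappa^2}}{(n+1)^2(m+2)}\ge\pi:=\frac{(\rho/6)^{\kappa^2}}{12n^2m}.$$

Almost surely, a block hits at most one bin among all types. It therefore misses $b'$ prescribed bins with probability at most $e^{-b'\pi}$.

Fix $b$ bins and assign a group to each. By (1), the probability that every bin is missed by its assigned group is at most

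$$\exp\Big(-\frac{b\pi NP}{8G\kappa^2}\Big)\le G^{-4b}.$$

There are $G^b$ assignments, and $G\ge12$. So none of the $b$ bins is rich with probability at most $G^{-3b}\le2^{-10b}$.

If $J$ prescribed types are poor, at least $mJ/2$ of their $mJ$ bins are not rich. A union bound gives probability at most $2^{mJ}2^{-5mJ}=16^{-mJ}$. ∎

### A.4 Proof of Lemma 4

Call two index sets $A,A'$ *separated* if no two distinct members of $A\cup A'$ in the same image differ by an element of $Q$. Any two selected sets are separated, by (a) and (b). There are finitely many separated pairs, so we may fix one and let the data vary.

Let $(i,p)\in A\setminus A'$. Then $V_{A'}$ does not depend on $\xi_i(p)$. The space $V_A$ contains a vector $\psi+\xi_i(p)\mathbf e_i$, with $\psi$ independent of $\xi_i(p)$. If $\mathbf e_i\notin V_{A'}$, this vector lies in $V_{A'}$ for at most one value of $\xi_i(p)$.

By Fubini's theorem and symmetry, the following holds for almost all inputs: if $V_A=V_{A'}$, this space contains $\mathbf e_i$ for every image $i$ in which $A$ and $A'$ differ. Its dimension is below $G$. So sets that differ in at least $G$ images have $V_A\ne V_{A'}$.

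Now fix distinct subspaces $V,V'$, with $v\in V\setminus V'$ without loss of generality. The risk on $V\otimes E$ has a unique minimizer and a positive definite Hessian. By the analytic implicit function theorem, $\Lambda(V)$ is analytic on the connected space of targets, and so is $\Lambda(V')$.

Take $0\ne z\in E$ and targets with $\hat y_i=v_iz$. Then $V$ attains the unconstrained minimum risk and $V'$ does not. Thus $\Lambda(V)-\Lambda(V')$ is a nonzero analytic function, and its zero set is null. ∎

### A.5 Proof of Theorem 1

Almost surely, the inputs are generic and Lemma 4 applies. Let type $\alpha$ have $m_\alpha$ rich bins. Choose $m_\alpha+1$ bin endpoints with a rich bin between any two of them. These endpoints are rational and lie inside the key interval.

Let each $\zeta_\alpha$ range over its chosen endpoints, and apply Lemmas 2 and 1 with $\tau=1$. Two different choices disagree on all sites of some rich bin, and hence in at least $G$ images. By Lemma 4, their levels differ. All but possibly the lowest level are spurious, so

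$$\mathcal N\ge\prod_\alpha(m_\alpha+1)-1. \tag{5}$$

By Lemma 3, no type is poor with probability at least $1-D16^{-m}$. In that case (5) is at least $(m/2+1)^D-1\ge(m/2)^D$.

The probability that at least $D/2$ types are poor is at most $2^D16^{-D/2}=2^{-D}$. Outside this event, at least $D/2$ factors in (5) are at least $2$. ∎

### A.6 Proof of Theorem 2

We use two published facts.

- If $I\ge M$, then $I$ real polynomials of degree at most $L$ in $M$ variables realize at most $(8eLI/M)^M$ sign vectors in $\{-,0,+\}^I$ (Warren (1968), in the form of Goldberg & Jerrum (1995)).
- The real field with exponentiation is o-minimal (Wilkie (1996)). Hence the members of a family of subsets of $\mathbb R$ definable in it have a uniformly bounded number of connected components (van den Dries (1998), Chapter 3).

A function on a subset of Euclidean space has at most countably many local minimum values. Indeed, each is its minimum over the part of its domain in some rational ball. A countable subset of $\mathbb R$ has only points as components. So the second fact uniformly bounds the number of local minimum values in any definable family of functions and domains.

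**Counting sign vectors.** Fix an image and a convolutional neuron. Replace each earlier ReLU on which this neuron depends by either zero or the identity. Its preactivation becomes a polynomial of degree at most $L$ in the convolutional parameters. Over all images, neurons and replacements, we obtain at most $C_1NP$ polynomials. Here $C_1\ge M$ depends only on $k,L,T_0,T$. By induction on the layers, their signs determine the convolutional activation pattern.

Multiply the incoming weights and bias of a channel by a positive number, and divide its outgoing weights by the same number. This preserves all these signs and changes no other bias. So every sign vector is attained with all $LT$ biases in $\{-1,0,1\}$. By the first fact, the number of sign vectors is at most

$$3^{LT}(8eLC_1NP/M)^M. \tag{6}$$

**Counting levels for one sign vector.** Let $\Phi$ be the sum of squares of the polynomials with sign zero. Let $\tilde R$ be the risk computed with the corresponding convolutional activation pattern held fixed.

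Suppose $\theta$ is a local minimum of $R$ with this sign vector. Nearby points of $\{\Phi=0\}$ have the same sign vector, so $R=\tilde R$ at those points. Thus $\theta$ is a local minimum of $\tilde R$ on $\{\Phi=0\}$.

The polynomial $\Phi$ has degree at most $2L$. The $NKT$ pooled features in $\tilde R$ are polynomials of degree at most $L$. Treat all their coefficients and the targets as parameters. Then $(\Phi,\tilde R)$ belongs to a definable family that does not depend on $P$. Each sign vector therefore contributes boundedly many levels, and (6) proves part 1.

In part 2, $\tilde R$ is a polynomial of degree at most $2L+2$. The family can therefore be chosen independently of $N$ as well.

In part 3, the first-layer weights act only through their restriction to the span of the inputs. This restriction is a linear surjection, hence continuous and open. The levels are therefore those of a network with input dimension at most $N$. For each such dimension, the risks form one definable family. ∎

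### A.7 Proof of Proposition 1

Let the first $T$ new channels copy their input with a large positive bias, which the output layer subtracts. Give the last channel a zero filter, bias $-1$ and zero outgoing weights.

Near this point, the new layer acts as one affine map on all samples. Composing it with the output layer gives parameters of the original network close to its local minimum. Hence the new point is a local minimum.

Choose $w$ so that the numbers $z_i=w\cdot o(x_i;\vartheta)[p]$ are distinct. The function $g(b)=\sum_i\gamma_i\sigma(z_i-b)$ has a kink at each $z_i$ with $\gamma_i\ne0$. So $g(b)\ne0$ for some $b$.

Give the last channel filter $w$ and bias $-b$, which leaves the risk unchanged. Then set its outgoing weights at position $p$ to $-t\,g(b)$. The risk changes by $-t\|g(b)\|^2/N+o(t)$, which is negative for small $t>0$. ∎

### A.8 Proof of Theorem 3

Lemma 3 uses only the pixel condition. The disjoint blocks in its proof also show that every image has spots of both kinds, except with probability at most $2Ne^{-c_0P}$. It suffices to prove (5) almost surely on this event. Note that $N\ge12$.

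**Choice of $\tau$.** Let $\hat{\mathbf y}$ be a nonconstant column of the matrix with rows $\hat y_i$. For a set $A$, let $\nu\in\mathbb Z^N$ count its members in each image. Call $\nu$ *good* if it lies neither in $\operatorname{span}(\mathbf 1,\hat{\mathbf y})$ nor in any $\operatorname{span}(\mathbf 1,\mathbf e_i)$. In that case, $V_0=\operatorname{span}(\mathbf 1,\nu)$ is a plane containing neither $\hat{\mathbf y}$ nor any $\mathbf e_i$.

Fix a selector from Lemma 2 and increase $\tau$ from $1$ towards $2$. The selected set gains one element at a time, and the status of the sites is unchanged. Every image gains an element, because it has a spot of kind $1$.

Let $\nu_b$ be the first count vector at which exactly $b$ coordinates have grown. Consider $\nu_0,\nu_3,\nu_6,\nu_9$. The difference of any two has at least three zero and three nonzero entries, so it is not constant outside two coordinates. Hence at most one of the four lies in $\bigcup_i\operatorname{span}(\mathbf 1,\mathbf e_i)$.

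For indices $a<b<c$ among these four, the vectors $\nu_b-\nu_a$, $\nu_c-\nu_a$ and $\mathbf 1$ have strictly increasing nonempty supports. They are therefore independent. So at most two of the four vectors lie in $\operatorname{span}(\mathbf 1,\hat{\mathbf y})$. Thus one of them is good, and we choose $\tau$ accordingly.

**Reduction to one derivative.** Different choices of $(\zeta_\alpha)$ in Section A.5 now give distinct, separated sets with good count vectors. Each set contains a spot of kind $0$ in every image. The patch of that spot lies in $\Omega$ and is disjoint from the patches of the other members.

Fix a pair $A,A'$ with these combinatorial properties, with $(i,p)\in A\setminus A'$ without loss of generality, and let the inputs vary. Let $Z\in\mathbb R^{N\times s}$ have as rows the patch sums over $A$. The disjoint patches make $Z$ a surjective linear function of the inputs.

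We have $V_A=V_0+\operatorname{col}Z$. Write $\Lambda(V_A)=\lambda(Z)$. By the implicit function theorem, $\lambda$ is analytic on

$$\mathcal Z=\{Z:\dim(V_0+\operatorname{col}Z)=s+2\}.$$

This open set has full measure, and it is connected because $N-2>s$.

Write $Z=(Z',\psi)$, where $\psi$ is the column of central first-channel pixels. The variable $\xi_i(p)$ changes only the entry $\psi_i$ of $Z$, and it does not affect $\Lambda(V_{A'})$.

We show below that $\partial\lambda/\partial\psi_i\not\equiv0$. By analyticity, this derivative is then nonzero on an open set of inputs of full measure. Within that set, the solutions of $\Lambda(V_A)=\Lambda(V_{A'})$ are isolated on each line in the direction of $\xi_i(p)$. By Fubini's theorem they form a null set. There are finitely many pairs $A,A'$, so (5) follows.

**The derivative is not identically zero.** Suppose it is. Consider the dense open subset of $\mathcal Z$ on which $\mathbf e_i\notin V_0+\operatorname{col}Z$. For $Z$ in this subset, the whole line $(Z',\psi+t\mathbf e_i)$ lies in $\mathcal Z$, and so does $(Z',\mathbf e_i)$. Scaling a column does not change $\lambda$, so

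$$\lambda(Z',\psi)=\lim_{t\to\infty}\lambda(Z',\psi/t+\mathbf e_i)=\lambda(Z',\mathbf e_i).$$

Thus all derivatives in the column $\psi$ vanish on $\mathcal Z$. Since $\lambda$ is symmetric in the columns, it is constant on $\mathcal Z$.

Let $\Gamma\in\mathbb R^{N\times d}$ be the gradient of the risk at an optimal output matrix for $V_0$. Its columns are orthogonal to $V_0$. Also $\Gamma\ne0$, because $\hat{\mathbf y}\notin V_0$.

Since $N\ge s+d+2$, some $Z\in\mathcal Z$ has all its columns orthogonal to those of $\Gamma$. Convexity gives $\lambda(Z)=\Lambda(V_0)$ for this $Z$. Another $Z\in\mathcal Z$ has a nonzero column of $\Gamma$ among its columns. That column provides a descent direction, so $\lambda(Z)<\Lambda(V_0)$. This contradicts the constancy of $\lambda$. ∎
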